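# SMOOTHING WITHOUT THE ERROR DENSITY: SHARP BOUNDS FOR DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A density observed with additive error can be estimated by smoothing the data once and then deconvolving the result under any error model of interest. We determine what this costs when the second step is plain Fourier division. Let the target lie in a Sobolev ball of order two. If the procedure is consistent in mean integrated squared error under a normal error, then its worst-case risk under double-exponential error is at least of order $n^{-2/5}$, whereas $n^{-4/9}$ is available when the error is known. Any faster rate than $n^{-2/5}$ makes the risk under normal error grow exponentially in a power of $n$. A sinc-kernel bandwidth rule attains the bound, with the exact constant on a class of balls centred at normal mixtures. Cauchy and hyperbolic-cosine errors impose no loss in rate. No procedure of this kind is mean-square consistent for all errors with nonvanishing characteristic function. Under a moment condition, consistency in probability for all of them is possible, and it costs exactly a factor $\log n$ in sample size under double-exponential error.

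*Key Words and Phrases:* Bandwidth selection, Constrained risk, Deconvolution, Measurement error, Minimax lower bound, Sinc kernel.

*AMS 2020 subject classifications.* Primary 62G07; secondary 62C20, 62G20.

*Abbreviated title:* Smoothing Before Deconvolution.

## 1. INTRODUCTION

### 1.1 The problem

Suppose that $X_1,\dots,X_n$ are independent with density $f=h*g$, where $h$ is the density of a measurement error and $g$ is to be estimated. The deconvoluting kernel estimator of Stefanski and Carroll (1990) has two steps. First $f$ is estimated, and then the Fourier transform of the estimate is divided by that of $h$. We ask whether the first step can be carried out without reference to $h$.

Stefanski and Carroll give a reason to hope so. For the sinc kernel, and under a monotonicity condition on the characteristic function of $f$, they show that the bandwidths minimizing the mean integrated squared errors for $f$ and for $g$ coincide in large samples. They rely on this when deconvolving dietary data under normal, double-exponential and hyperbolic-cosine errors. Their Theorem 3.1 also concerns the two-step scheme. It shows that if the bias and variance of an estimator of $f$ behave in a specified way, then its normal deconvolution converges at best logarithmically.

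The optimal rates for known $h$ are well understood; see Carroll and Hall (1988), Fan (1991, 1993) and Meister (2009). Several later results support the separation of smoothing from inversion. Efromovich (1998) estimates a function and its derivatives efficiently with one estimator. Bickel and Ritov (2003) study minimax estimators that can be plugged into families of functionals. Blanchard, Hoffmann and Reiß (2018) transfer oracle bounds from the direct problem to a polynomially ill-posed one.

The closest work is that of Duval and Kappus (2019). They choose a threshold and a cutoff from the empirical characteristic function alone, and obtain an oracle inequality, up to a factor $\log n$, for every error with nonvanishing characteristic function. However, after dividing by the error transform they truncate the quotient at modulus one. This is a second regularization, and it depends on $h$.

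We show that with division alone the separation has a price, and we determine it. The lower bounds cover every estimator of $f$. For double-exponential error and a Sobolev ball of order two, the results are as follows.

| Additional requirement | Best rate under double-exponential error |
|---|---|
| Mean-square consistency under a Cauchy or hyperbolic-cosine error | $n^{-4/9}$, the classical rate |
| Mean-square consistency under a normal error | $n^{-2/5}$ |
| Mean-square consistency under all errors | the requirement cannot be met |
| Consistency in probability under all errors | $(\log n/n)^{4/9}$, in probability |

Here "all errors" means those with nonvanishing characteristic function and a moment of order $1/2$. The last row also restricts that moment of $g$.

The change of measure in Section 2 follows the constrained-risk arguments of Lepski (1990) and Brown and Low (1996). Cai, Low and Zhao (2007) used such arguments to find a logarithmic conflict between global and pointwise risks. The conflict found here is polynomial. The rule in Section 3 combines block thresholding (Hall, Kerkyacharian and Picard, 1998) with a data-dependent ceiling on the frequency, and the ceiling produces the exact constant.

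### 1.2 Smoothers and error models

Write $\phi_u(t)=\int e^{itx}u(x)dx$ and let $\|u\|$ be the $L^2$ norm. For real $u$ and $J\subset[0,\infty)$ put
$$\|u\|_J^2=\pi^{-1}\int_J|\phi_u(t)|^2dt,\qquad |u|_s^2=\pi^{-1}\int_0^\infty t^{2s}|\phi_u(t)|^2dt .$$
The same notation applies to measures, including the empirical measure $P_n$, whose transform is $\hat\phi$. For $s,L>0$, let $\mathcal G(s,L)$ be the set of densities with $|g|_s^2\le L$. The letters $c$ and $C$ denote positive constants that may change from line to line.

A *smoother* is any sequence of estimators $\bar f=\bar f_n(X_1,\dots,X_n)$ with values in real $L^2$. It may be designed with a list of error models in mind, but it is not told which one holds. Under error $h$ and target $g$, its loss and risk are
$$ISE(h,g)=(2\pi)^{-1}\int\Big|\frac{\phi_{\bar f}(t)}{\phi_h(t)}-\phi_g(t)\Big|^2dt,\qquad R_n(h,g)=E_{h*g}\{ISE(h,g)\}.$$
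Both may be infinite. The smoother is *$h$-consistent* if $R_n(h,g)\to0$ for every square-integrable density $g$.

An error density $h$ is of *type* $(\gamma,a)$, where $\gamma,a>0$, if
$$c\exp(a|t|^\gamma)\le|\phi_h(t)|^{-2}\le C\exp(a|t|^\gamma)\quad\text{for all }t. \tag{1.1}$$
The $N(0,\sigma^2)$ density is of type $(2,\sigma^2)$. The Cauchy and hyperbolic-cosine densities have $\gamma=1$.

The letter $k$ denotes an error law whose characteristic function has no zeros, is continuously differentiable for large $t$, and satisfies
$$t^\beta|\phi_k(t)|\to\kappa\in(0,\infty),\qquad \phi_k'(t)/\phi_k(t)\to0\qquad(t\to\infty) \tag{1.2}$$
for some $\beta\ge0$. The double-exponential density $e^{-|x|}/2$ has $\beta=2$ and $\kappa=1$. The unit mass at zero is allowed, with $\beta=0$ and $\kappa=1$; then $R_n(k,g)$ is the ordinary risk of $\bar f$. Throughout, $r=s+\beta$.

## 2. THE LOWER BOUND

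Let $h$ be of type $(\gamma,a)$. Fix a bounded continuous density $q$, and put $g_0=h*q$ and $M=\|k*g_0\|_\infty$. Exact constants will be obtained on the class of densities
$$\mathcal G_0=\{g:\ |g-g_0|_s^2\le L,\ \|k*g\|_\infty\le M\}.$$
Define
$$T_n=\Big(\frac{\kappa^2Ln}{2aM}\Big)^{1/(2r+\gamma)},\qquad \rho_n=LT_n^{-2s}. \tag{2.1}$$

We use the following perturbations. Let $b$ be real with $\|b\|^2=2$, and suppose that $\phi_b$ is infinitely differentiable and vanishes off $[-B,B]$. For $T>B$ put $u_T(x)=b(x)\cos(Tx)$. Then $\int u_T=0$, $\|u_T\|=1$ and $|u_T(x)|\le C/(1+x^2)$. Also $\phi_{u_T}(t)=0$ unless $|t|\in[T-B,T+B]$. It is shown in the Appendix that whenever $f(x)\ge c/(1+x^2)$,
$$T^{2\beta}\int\frac{(k*u_T)^2}{f}\to\frac{\kappa^2}{2}\int\frac{b^2}{f}\qquad(T\to\infty). \tag{2.2}$$

**THEOREM 2.1.** Assume (1.1) and (1.2), and let $s>0$ and $0<\theta<1$. There are a bounded continuous density $g^*$ and constants $c,n_0$, none depending on the smoother, such that for $n\ge n_0$ and $0<\rho\le\theta\rho_n$,
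$$\sup_{g\in\mathcal G_0}R_n(k,g)\le\rho\quad\text{implies}\quad R_n(h,g^*)\ge\exp\{c\rho^{-\gamma/(2s)}\}.$$
In particular, every $h$-consistent smoother satisfies $\liminf_n\rho_n^{-1}\sup_{\mathcal G_0}R_n(k,g)\ge1$.

**PROOF.** Choose $\eta\in(0,1)$ with $(1-\eta)^4\ge\theta(1+\eta)^{2s}$. Let $p$ be a Cauchy density with $\|p\|_\infty\le M/2$, and put
$$q_\epsilon=(1-\epsilon)q+\epsilon p,\qquad g_\epsilon=h*q_\epsilon,\qquad g^*=k*q_\epsilon .$$
Fix $0<\epsilon<\eta/2$ so small that $|g_\epsilon-g_0|_s+\{(1-\eta)L\}^{1/2}<L^{1/2}$. The density
$$f_\epsilon=k*g_\epsilon=h*g^*$$
belongs to both error models. It is continuous, and its maximum lies between $(1-\epsilon)M$ and $(1-\epsilon/2)M$. Both $g_\epsilon$ and $f_\epsilon$ exceed $c/(1+x^2)$.

Let $x_0$ maximize $f_\epsilon$. Take $b(x)=B^{1/2}b_1\{B(x-x_0)\}$, where $b_1$ is as above with transform supported in $[-1,1]$. By dominated convergence we may fix $B$ so large that
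$$\int b^2/f_\epsilon\le2/\{(1-2\epsilon)M\}. \tag{2.3}$$

Given $\rho$, define $T$ and $\mu$ by
$$\rho=(1-\eta)^4LT^{-2s},\qquad \mu^2=(1-\eta)LT^{-2s}.$$
Then $T\ge(1+\eta)T_n$. Statements made below for large $T$ therefore hold for large $n$, uniformly in $\rho$.

Put $g=g_\epsilon+\mu u_T$. We have $\mu\to0$, $|u_T|\le Cg_\epsilon$ and $|u_T|_s\le(T+B)^s$, so $g\in\mathcal G_0$ for large $T$. Write $f=k*g=f_\epsilon(1+\xi)$. Then $|\xi|\le C\mu$ and $\int\xi f_\epsilon=0$. By (2.2) and (2.3),
$$\chi:=\int\xi^2f_\epsilon\le\{1+o(1)\}\,\frac{1-\eta}{1-2\epsilon}\,\frac{\kappa^2LT^{-2r}}{M}.$$

Under $f$, the log likelihood ratio $\ell=\sum_i\log\{1+\xi(X_i)\}$ has mean $\{1+o(1)\}n\chi/2$ and variance at most $\{1+o(1)\}n\chi$. Define $\zeta>0$ by $1-3\zeta=(1+\eta)^{-\gamma}$. Since $1-\eta<1-2\epsilon$, for large $T$ the mean is at most
$$\frac{n\kappa^2LT^{-2r}}{2M}=aT^\gamma(T_n/T)^{2r+\gamma}\le(1-3\zeta)aT^\gamma,$$
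and the variance is at most $2aT^\gamma$. Chebyshev's inequality gives
$$P_f\{\ell>(1-2\zeta)aT^\gamma\}\to0 .$$

Let $F$ be the set of samples for which $ISE(k,g)\le(1-\eta)^2\mu^2$. Since $R_n(k,g)\le(1-\eta)^3\mu^2$, Markov's inequality gives $P_f(F)\ge\eta$. Hence
$$P_{f_\epsilon}(F)=E_f(e^{-\ell};F)\ge(\eta/2)\exp\{-(1-2\zeta)aT^\gamma\}. \tag{2.4}$$

Let $J=[T-B,T+B]$, and let $\bar g$ have transform $\phi_{\bar f}/\phi_k$. Because $\|g-g_\epsilon\|_J=\mu$, on $F$ we have $\|\bar g-g_\epsilon\|_J\ge\eta\mu$. By (1.2) it follows that $\|\bar f-f_\epsilon\|_J\ge cT^{-r}$. Since $f_\epsilon=h*g^*$, (1.1) now shows that on $F$
$$ISE(h,g^*)\ge cT^{-2r}\exp\{a(T-B)^\gamma\}.$$
Multiplying by (2.4) gives $R_n(h,g^*)\ge\exp(\zeta aT^\gamma)$ for large $T$, which is the assertion. ••

If $q$ is a sufficiently dispersed normal density, then $\mathcal G_0\subset\mathcal G(s,4L)$. Thus on every Sobolev ball, the maximum risk under $k$ of an $h$-consistent smoother is at least of order $n^{-2s/(2r+\gamma)}$. This is slower than the classical rate $n^{-2s/(2r+1)}$ exactly when $\gamma>1$.

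Taking $k$ to be the unit mass and $h$ normal gives a counterpart to Theorem 3.1 of Stefanski and Carroll that needs no assumptions on the form of the bias or variance. Let $\bar f$ be any density estimator with maximum risk $O(n^{-4/5})$ on $\mathcal G(2,L)$. Then its normal deconvolution has risk at least $\exp(cn^{2/5})$ at a fixed bounded continuous target.

## 3. A BANDWIDTH ATTAINING THE BOUND

The sinc estimator with bandwidth $1/T$ has transform $\hat\phi(t)1(|t|\le T)$. We select $T$ using only the data and the pair $(\gamma,a)$, which describes the smoothest error to be allowed for.

Put $\Lambda(T)=aT^\gamma$, $\delta=1/\log n$ and $t_n=2^{\lceil(\log n)^{1/2}\rceil}$. Then $t_n=n^{o(1)}$, and $t_n$ eventually exceeds every power of $\log n$. Let $v_n$ be the largest power of two not exceeding $n^{1/(\gamma+1)}/t_n$. We take $n$ large enough that $v_n\ge2t_n$, and set $\mathcal V=\{t_n,2t_n,4t_n,\dots,v_n\}$.

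Divide $(0,t_n]$ into $\lceil t_n^{\gamma+1}\rceil$ equal *short cells*, open on the left. Divide $(t_n,v_n]$ into *long cells* $(v/2,v]$ with $v\in\mathcal V$, $v>t_n$. A short cell $J$ is *active* if
$$\|P_n\|_J\ge\tau:=(t_n^{\gamma+2}/n)^{1/2}.$$
A long cell $J=(v/2,v]$ is active if $\|P_n\|_J\ge4(v/n)^{1/2}$. Let $\mathcal A$ be the union of the active cells, and define
$$\hat M=\delta^{-1}\sup_xP_n\{(x,x+\delta]\}+\delta^{1/2},\qquad W=\max_{v\in\mathcal V}\big\{\|P_n\|_{(t_n,v]}-2(v/n)^{1/2}\big\}_+ ,$$
$$\bar T=\max\Big\{t_n,\ \Big(\frac{nW^2}{2a\hat M}\Big)^{1/\gamma}\Big\},\qquad \hat T=\sup\big(\mathcal A\cap(0,\bar T]\big), \tag{3.1}$$
with $\sup\emptyset=0$.

The quantity $nW^2/(2\hat M)$ measures, on the scale of a log likelihood ratio, the evidence that $f$ has high-frequency content. The ceiling $\bar T$ admits a frequency $T>t_n$ only if this evidence is at least $\Lambda(T)$. Up to a constant, $\Lambda(T)$ is the logarithm of the variance inflation that deconvolution could cause at that frequency.

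**THEOREM 3.1.** The sinc estimator with bandwidth $1/\hat T$ has the following properties.

(i) Let $h'$ be of type $(\gamma',a')$, where either $\gamma'<\gamma$, or $\gamma'=\gamma$ and $a'\le a$. Fix $0<\epsilon<1$ and put $A_n=\{(1-\epsilon)(\log n)/a'\}^{1/\gamma'}$. Then, uniformly over square-integrable densities $g$,
$$R_n(h',g)\le\{1+o(1)\}\|g\|^2_{(A_n,\infty)}+n^{-\epsilon+o(1)}(1+\|g\|^2).$$
Hence the estimator is $h'$-consistent, and its maximum risk on $\mathcal G(s,L)$ is at most $\{L+o(1)\}(a'/\log n)^{2s/\gamma'}$.

(ii) Let $k$ satisfy (1.2), and let $s>0$ and $r>1/2$. Then
$$\sup_{\mathcal G(s,L)}R_n(k,g)=O\big(n^{-2s/\{2r+\max(1,\gamma)\}}\big).$$
If $\gamma>1$, then also $\sup_{\mathcal G_0}R_n(k,g)\le\{1+o(1)\}\rho_n$.

**PROOF.** Let $N(v)=\|P_n-f\|_{[0,v]}$ and $m=(2\|f\|_\infty)^{1/2}+3t_n^{-1/2}$. Let $E(x)$ be the event that
$$N(v)\le(v/n)^{1/2}+m(x/n)^{1/2}\quad\text{for all }v\in\mathcal V .$$
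It is shown in the Appendix that
$$P\{E(x)^c\}\le2(\log n)e^{-x},\qquad0<x\le n^{\gamma/(\gamma+1)}. \tag{3.2}$$
Let $D$ be the event that the empirical and true distribution functions differ by at most $\delta^2$ everywhere. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $P(D^c)\le2\exp(-2n\delta^4)$.

Under an error law $e$, the loss is
$$V(\hat T)+\|g\|^2_{(\hat T,\infty)},\qquad\text{where}\quad V(T)=\pi^{-1}\int_0^T|\hat\phi-\phi_f|^2|\phi_e|^{-2}dt .$$

*Part (i).* Here $|\phi_f|\le|\phi_{h'}|$. Thus $f$ and $f'$ are bounded uniformly in $g$, and $\|f\|_{(t_n,\infty)}\le1/n$ for large $n$. On $D$ we have $\hat M\ge\|f\|_\infty-C\delta+\delta^{1/2}$, so for large $n$
$$2\hat M\ge(1+\delta)m^2.$$
On $E(x)$ we have $W\le m(x/n)^{1/2}$. Therefore, on $D\cap E(x)$,
$$\Lambda(\bar T)\le\max\{\Lambda(t_n),x/(1+\delta)\}.$$

Put $Y=\Lambda(\hat T)$. Then $Y\le\Lambda(v_n)=o(n^{\gamma/(\gamma+1)})$, and (3.2) yields
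$$P(D,\ Y>y)\le2(\log n)e^{-(1+\delta)y},\qquad y\ge\Lambda(t_n). \tag{3.3}$$
Let $x_0=t_n^{\gamma+1}$ and $G=E(x_0)\cap\{\hat T\le t_n\}$. The complement of $G$ is covered by the three events in the following bounds, the first of which comes from summing (3.3) over unit intervals:
$$E\{e^Y;\ D,\ Y>\Lambda(t_n)\}\le C\delta^{-1}(\log n)e^{-\delta\Lambda(t_n)},$$
$$E\{e^Y;\ D^c\}\le2\exp\{\Lambda(v_n)-2n\delta^4\},$$
$$E\{e^Y;\ E(x_0)^c,\ Y\le\Lambda(t_n)\}\le2(\log n)\exp\{\Lambda(t_n)-x_0\}.$$
Each bound is $O(n^{-3})$. Since $|\phi_{h'}(t)|^{-2}\le Ce^{\Lambda(|t|)}$, the loss never exceeds $(Cn+\|g\|^2)e^Y$. The contribution of $G^c$ to the risk is therefore at most $Cn^{-2}(1+\|g\|^2)$.

On $G$ we have $N(t_n)^2\le C\tau^2/t_n$. For large $n$, then, an active short cell has $\|f\|_J\ge\tau/2$, and an inactive one has $\|f\|_J\le2\tau$. Moreover, $\hat T$ is the right endpoint of the last active short cell, or zero if there is none.

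The function $w(t)=\exp(a't^{\gamma'})$ changes by a bounded factor over a short cell, because the cell has length at most $t_n^{-\gamma}$. Let $A'$ be the first endpoint of a short cell with $A'\ge A_n$. It exists for large $n$, and $w(A')\le Cn^{1-\epsilon}$.

If $\hat T\le A'$, then all cells in $(\hat T,A']$ are inactive. The loss is at most
$$Cw(A')t_n^{\gamma+1}\tau^2+\|g\|^2_{(A',\infty)}\le n^{-\epsilon+o(1)}+\|g\|^2_{(A_n,\infty)}.$$
If $\hat T>A'$, the last active short cell $J$ lies in $(A_n,\infty)$, and
$$V(\hat T)\le Cw(\hat T)\tau^2/t_n\le Cw(\hat T)\|f\|_J^2/t_n\le C\|g\|_J^2/t_n .$$
The loss is then at most $(1+C/t_n)\|g\|^2_{(A_n,\infty)}$. This proves the inequality in (i). The bound on $\mathcal G(s,L)$ follows because $\epsilon$ is arbitrary.

*Part (ii).* Since $r>1/2$, the Cauchy–Schwarz inequality shows that $\|k*g\|_\infty$ is bounded on $\mathcal G(s,L)$. For that class, let $M$ denote such a bound and define $T_n,\rho_n$ by (2.1). On either class $\|g\|$ is bounded, and uniformly in $g$
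$$\|f\|_\infty\le M,\qquad \pi^{-1}\int_{t_n}^\infty t^{2s}|\phi_g|^2dt\le L+o(1). \tag{3.4}$$

The loss is bounded by a power of $n$. We may therefore restrict attention to $D\cap E\{(\log n)^2\}$, whose complement has probability smaller than every negative power of $n$. On this event $\hat M\le M+o(1)$, and $N(v)\le2(v/n)^{1/2}$ for all $v\in\mathcal V$.

Put $S_n=n^{1/(2r+1)}$. An active long cell $J=(v/2,v]$ satisfies
$$4v/n\le\|f\|_J^2\le Cv^{-2r},$$
so $v\le CS_n$. It follows that $V(\hat T)\le CS_n^{2\beta+1}/n=CS_n^{-2s}$.

An inactive long cell satisfies $\|g\|_J^2\le C\min(v^{2\beta+1}/n,v^{-2s})$, and these bounds sum to at most $CS_n^{-2s}$. The sum of $\|g\|_J^2$ over inactive short cells is at most $n^{-1+o(1)}$. Every frequency above $\hat T$ lies in an inactive cell, or above $v_n$, or above $\bar T$. Hence
$$ISE(k,g)\le CS_n^{-2s}+Cv_n^{-2s}+\|g\|^2_{(\bar T,\infty)}. \tag{3.5}$$

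Let $T=T_n$ if $\gamma>1$, and $T=S_n$ if $\gamma\le1$. Because $r>1/2$, the ratio $v_n/T$ grows at least as fast as a positive power of $n$. The first two terms of (3.5) are thus $O(T^{-2s})$, and they are $o(\rho_n)$ when $\gamma>1$. If $\bar T\ge T$, the last term is at most $\{L+o(1)\}T^{-2s}$, as required.

Suppose instead that $\bar T<T$. Then $nW^2<2a\hat MT^\gamma$. For $v\in\mathcal V$ and $I=(t_n,v]$, this gives
$$\|f\|_I\le4(v/n)^{1/2}+\big[2a\{M+o(1)\}T^\gamma/n\big]^{1/2}. \tag{3.6}$$
Hölder's inequality, (1.2) and (3.4) give
$$\|g\|_I^2\le\Big(\pi^{-1}\!\int_It^{-2\beta}|\phi_g|^2\Big)^{s/r}\Big(\pi^{-1}\!\int_It^{2s}|\phi_g|^2\Big)^{\beta/r}\le\{1+o(1)\}\big(\|f\|_I^2/\kappa^2\big)^{s/r}L^{\beta/r}. \tag{3.7}$$
Since $\bar T\ge t_n$, the last term of (3.5) is at most $\|g\|_I^2+Cv^{-2s}$.

For $\gamma\le1$, take $T\le v<2T$. Then (3.6) gives $\|f\|_I^2\le CT^{-2r}$, and (3.7) gives $\|g\|_I^2\le CT^{-2s}$.

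For $\gamma>1$, take $T\log n\le v<2T\log n$. Then $v=o(T^\gamma)$ and $v^{-2s}=o(\rho_n)$. By (2.1) and (3.6),
$$\|f\|_I^2\le\{1+o(1)\}\kappa^2LT_n^{-2r},$$
and (3.7) gives $\|g\|_I^2\le\{1+o(1)\}\rho_n$. This completes the proof. ••

Together, Theorems 2.1 and 3.1 show that for $\gamma>1$ and $r>1/2$, the smallest maximum risk on $\mathcal G_0$ among $h$-consistent smoothers is asymptotic to
$$\rho_n=L^{(2\beta+\gamma)/(2r+\gamma)}\Big(\frac{2aM}{\kappa^2n}\Big)^{2s/(2r+\gamma)}. \tag{3.8}$$
The rule (3.1) attains it without knowledge of $k$, $s$, $L$, $M$ or $g_0$.

## 4. ARBITRARY MEASUREMENT ERROR

Let $\mathcal H$ be the set of densities with nonvanishing characteristic function and a finite absolute moment of order $1/2$. We now require one smoother to serve for every error in $\mathcal H$.

**THEOREM 4.1.** Let $p$ be the standard Cauchy density. For every smoother there is an $h\in\mathcal H$ such that $R_n(h,p)$ does not converge to zero.

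**PROOF.** Since $p\in\mathcal H$, we may assume that $R_n(p,p)\to0$. Put $f_1=p*p$. Then $\|\bar f-f_1\|\to0$ in probability under $f_1$. Let $d_j=\|f_1\|_{(j,j+1]}/2>0$. Choose $n_1<n_2<\cdots$ so that, at sample size $n_j$, the event
$$F_j=\{\|\bar f\|_{(j,j+1]}\ge d_j\}$$
has probability at least $1/2$ under $f_1$.

Let $K_i$ be the Fejér density with characteristic function $(1-|t|/i)_+$. Put $h=\sum_{i\ge1}w_iK_i$, where the weights are positive, sum to one, and satisfy $\sum_{i>j}w_i\le d_j\exp(-n_j^2)$ for all $j\ge1$. Then $h\in\mathcal H$, and $\phi_h(t)\le d_j\exp(-n_j^2)$ for $t\ge j$. Thus on $F_j$
$$ISE(h,p)^{1/2}\ge\exp(n_j^2)-\|p\| .$$
Since $h*p\ge cf_1$, the event $F_j$ has probability at least $c^{n_j}/2$ under $h*p$. Hence $R_{n_j}(h,p)\to\infty$. ••

The large risks in Theorems 2.1 and 4.1 can arise from rare samples, so it is natural to weaken the requirement. Call a smoother *universally consistent in probability* if $ISE(h,g)\to0$ in probability for every $h\in\mathcal H$ and every square-integrable density $g$ with a moment of order $1/2$. Put
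$$\mathcal G(s,L,Q)=\Big\{g\in\mathcal G(s,L):\int|x|^{1/2}g\le Q\Big\},\qquad\psi_n=(\log n/n)^{2s/(2r+1)}.$$
Part (i) of the next theorem is a routine variant of the thresholding result of Duval and Kappus (2019). Part (ii) shows that its logarithm cannot be removed.

**THEOREM 4.2.** Let $k\in\mathcal H$ satisfy (1.2).

(i) Put $\lambda_n=10(\log n/n)^{1/2}$. The smoother with transform $\hat\phi(t)1\{|\hat\phi(t)|\ge\lambda_n,\ |t|\le n\}$ is universally consistent in probability. For all $s,L,Q>0$ there is a $C$ such that
$$\sup_{\mathcal G(s,L,Q)}P\{ISE(k,g)>C\psi_n\}\to0 .$$

(ii) Suppose that $s>1/2$, $\beta>1/2$ and $Q\ge Q_0(s,L)$. If a smoother is universally consistent in probability and
$$\sup_{\mathcal G(s,L,Q)}P\{ISE(k,g)>z_n\}\le1/2$$
for all large $n$, then $\liminf_nz_n/\psi_n>0$.

**PROOF.** *Part (i).* Hoeffding's inequality gives $P\{|\hat\phi(t)-\phi_f(t)|>4(\log n/n)^{1/2}\}\le4n^{-4}$. Apply this on a grid of mesh $n^{-2}$ in $[-n,n]$. Between grid points use $|e^{iy}-1|\le2|y|^{1/2}$ and Markov's inequality. It follows that $\sup_{|t|\le n}|\hat\phi-\phi_f|\le\lambda_n/2$ with probability tending to one, uniformly when $E|X_1|^{1/2}$ is bounded.

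On that event $|\phi_{\bar f}-\phi_f|\le\min(|\phi_f|,3\lambda_n/2)$ on $[-n,n]$. Therefore
$$ISE(h,g)\le\pi^{-1}\int_0^\infty\min\big(|\phi_g|^2,\,3\lambda_n^2|\phi_h|^{-2}\big)dt+\|g\|^2_{(n,\infty)} .$$
Dominated convergence gives consistency. For $h=k$, splitting the integral at $(n/\log n)^{1/(2r+1)}$ gives the rate.

*Part (ii).* The idea is to let the target and the error exchange roles. Let $p$ be a centred Cauchy density, with scale at least one, such that $|p|_s^2\le L/4$. Put $Q_0=(3/2)\int|x|^{1/2}p$. Take the functions $u_j$ of Section 2, for integers $j\ge1$, with $B=1/2$ and $\phi_b\ge0$. Their transforms are nonnegative, and on the positive axis they are carried by the disjoint intervals $J_j=(j-1/2,j+1/2)$.

Suppose that $\liminf z_n/\psi_n=0$. Put $\epsilon_m=2^{-m}\epsilon$, with $\epsilon>0$ small. We can choose $n_m\to\infty$ so that the integers $T_m=\lceil(n_m/\log n_m)^{1/(2r+1)}\rceil$ satisfy
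$$T_{m+1}\ge2T_m,\qquad z_{n_m}\le\epsilon_m^2T_m^{-2s}/32 .$$
Let $I_m=\{T_m+1,\dots,2T_m\}$ and $\mu_m=\epsilon_mT_m^{-s-1/2}$. For a zero–one sequence $\omega$ define
$$g_\omega=p+\sum_{m\ge1}\mu_m\sum_{j\in I_m}\omega_ju_j .$$

Since $s>1/2$, we have $\sum_m\mu_mT_m\le\epsilon$. Thus $|g_\omega-p|\le C\epsilon p$. Also $|g_\omega-p|_s^2\le9^s\epsilon^2$ and $\phi_{g_\omega}\ge\phi_p>0$. For $\epsilon$ small enough, independently of the $n_m$, it follows that $p/2\le g_\omega\le3p/2$ and
$$g_\omega\in\mathcal G(s,L,Q)\cap\mathcal H .$$
Because $\beta>1/2$, the density $k$ is square integrable. A sample from $f_\omega=k*g_\omega$ is therefore also an admissible sample with error $g_\omega$ and target $k$.

Let the $\omega_j$ be independent fair coin tosses, and let $P$ be the joint law of $\omega$ and a sample of size $n_m$. Drop the subscript $m$ from $n,T,I$ and $\mu$; limits are as $m\to\infty$. With $\phi_{\bar g}=\phi_{\bar f}/\phi_k$, define
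$$\Omega=\{j\in I:\omega_j=1\},\qquad \hat S=\{j\in I:\|\bar g-p\|_{J_j}\ge\mu/2\}.$$
The set $\hat S$ depends on the sample alone.

Each $j\in\Omega\setminus\hat S$ contributes at least $\mu^2/4$ to $ISE(k,g_\omega)$. Since $z_n\le T\mu^2/32$, we have $|\Omega\setminus\hat S|\le T/8$ with probability at least $1/2$. Also $P(|\Omega|\ge3T/8)\to1$. Hence
$$P(|\hat S|\ge T/4)\ge1/2-o(1).$$

If $j\in\hat S\setminus\Omega$, then $\phi_{g_\omega}=\phi_p\le e^{-T}$ on $J_j$, while $\|\bar f-f_\omega\|_{J_j}\ge c\mu T^{-\beta}$. In the exchanged model this forces
$$ISE(g_\omega,k)\ge c\mu^2T^{-2\beta}e^{2T},$$
and the right side diverges because $T_m\ge2^{m-1}$. Universal consistency for each fixed $\omega$, followed by dominated convergence, gives $P(\hat S\subset\Omega)\to1$. Consequently
$$E(|\hat S|;\ \hat S\subset\Omega)\ge\{1/8-o(1)\}T. \tag{4.1}$$

We show that (4.1) is impossible. Fix $j\in I$ and all coordinates of $\omega$ except $\omega_j$. By (2.2), the chi-squared divergence of the density with $\omega_j=1$ from that with $\omega_j=0$ is at most
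$$2\mu^2\int\frac{(k*u_j)^2}{k*p}\le C\mu^2T^{-2\beta}\le C\epsilon_m^2\frac{\log n}{n}.$$
For large $m$, the likelihood ratio of the sample thus has second moment at most $n^{C\epsilon_m^2}\le T^{1/2}$ under $\omega_j=0$.

The event $B_j=\{j\in\hat S,\ \hat S\setminus\{j\}\subset\Omega\}$ is determined by the sample and the coordinates other than $\omega_j$. The Cauchy–Schwarz inequality gives
$$P(B_j,\ \omega_j=1)\le T^{1/4}P(B_j,\ \omega_j=0)^{1/2}.$$
The events on the right are $\{\hat S\setminus\Omega=\{j\}\}$, which are disjoint. Summing over $j$ and using the Cauchy–Schwarz inequality again,
$$E(|\hat S|;\ \hat S\subset\Omega)=\sum_{j\in I}P(B_j,\ \omega_j=1)\le T^{3/4}.$$
This contradicts (4.1). ••

## 5. IMPLICATIONS

Consider the three error models in the dietary example of Stefanski and Carroll, and take $s=2$. The double-exponential and hyperbolic-cosine models can share a data-driven bandwidth. The rule (3.1) with $\gamma=1$ gives the rate $n^{-4/9}$ under the first and $(\log n)^{-4}$ under the second.

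Adding the $N(0,\sigma^2)$ model changes the answer. For the error density $e^{-|x|}/2$, formula (3.8) becomes
$$\rho_n=L^{3/5}(2\sigma^2M/n)^{2/5}.$$
The rule (3.1) with $(\gamma,a)=(2,\sigma^2)$ attains this risk on $\mathcal G_0$. It retains the rate $(\log n)^{-4}$ under hyperbolic-cosine error and has the usual rate $(\log n)^{-2}$ under normal error. Any smoother that improves on $\rho_n$ by a fixed factor has normal-error risk at least $\exp(cn^{1/5})$ at some fixed target.

There is no conflict with the equality of optimal bandwidths found by Stefanski and Carroll. Their bandwidth depends on the unknown $f$, whereas our bounds concern what can be done uniformly from data.

Two limits of scope should be noted. First, the polynomial loss concerns the mean of the integrated squared error. In probability, and under a moment condition, Theorem 4.2(i) shows that the loss is at most logarithmic. Second, the lower bounds concern deconvolution by division, and do not apply to procedures that regularize again afterwards. They show that some such further step is necessary if one preliminary estimate of $f$ is to give the classical mean-square rates under both normal and double-exponential errors.

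## REFERENCES

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, **31** 1033-1053.

Blanchard, G., Hoffmann, M. and Reiß, M. (2018). Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA Journal on Uncertainty Quantification*, **6** 1043-1075.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, **334** 495-500.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, **24** 2524-2535.

Cai, T. T., Low, M. G. and Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli*, **13** 1-19.

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association*, **83** 1184-1186.

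Duval, C. and Kappus, J. (2019). Adaptive procedure for Fourier estimators: application to deconvolution and decompounding. *Electronic Journal of Statistics*, **13** 3424-3452. Preprint arXiv:1802.05104.

Efromovich, S. (1998). Simultaneous sharp estimation of functions and their derivatives. *Annals of Statistics*, **26** 273-278.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, **19** 1257-1272.

Fan, J. (1993). Adaptively local one-dimensional subproblems with application to a deconvolution problem. *Annals of Statistics*, **21** 600-610.

Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Annals of Statistics*, **26** 922-942.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, **35** 454-466.

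Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, **18** 1269-1283.

Meister, A. (2009). *Deconvolution Problems in Nonparametric Statistics.* Springer, Berlin.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*, **21** 169-184.

## APPENDIX

*Proof of (2.2).* The convolution of $k$ with $b(x)e^{-iTx}$ equals $\phi_k(T)e^{-iTx}\{b(x)+e_T(x)\}$, where
$$\phi_{e_T}(t)=\phi_b(t)\{\phi_k(T+t)/\phi_k(T)-1\}.$$
By (1.2), this function and its derivative tend to zero uniformly on $[-B,B]$, and they vanish elsewhere. Parseval's identity gives $\int(1+x^2)|e_T|^2\to0$, and so $\int|e_T|^2/f\to0$. Taking real parts, with $\alpha_T=\arg\phi_k(T)$,
$$|\phi_k(T)|^{-2}\int\frac{(k*u_T)^2}{f}=\int\frac{b^2(x)\cos^2(Tx-\alpha_T)}{f(x)}dx+o(1).$$
Since $b^2/f$ is integrable, the Riemann–Lebesgue Lemma shows that the right side tends to $\frac12\int b^2/f$. ••

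*Proof of (3.2).* We use the following inequality of Bousquet (2002). Let $N=\sup_u(P_n-P)u$ over a countable class of functions with $|u-Pu|\le H$ and $Var\{u(X_1)\}\le\sigma_0^2$. Then, with probability at least $1-e^{-x}$,
$$N\le EN+\{2x(\sigma_0^2+2H\,EN)/n\}^{1/2}+Hx/(3n).$$
The right side is at most $(3/2)EN+(2\sigma_0^2x/n)^{1/2}+7Hx/(3n)$.

By Parseval's identity, $N(v)$ is such a supremum, taken over a countable dense set of real functions with $\|u\|\le1$ and transform supported in $[-v,v]$. These functions satisfy $|u|\le(v/\pi)^{1/2}$ and $Var\{u(X_1)\}\le\|f\|_\infty$. Also $E\{N(v)\}\le\{v/(\pi n)\}^{1/2}$. Hence, with probability at least $1-e^{-x}$,
$$N(v)\le(v/n)^{1/2}+(2\|f\|_\infty x/n)^{1/2}+3v^{1/2}x/n .$$
For $v\le v_n$ and $x\le n^{\gamma/(\gamma+1)}$ we have $vx/n\le1/t_n$, so the last term is at most $3t_n^{-1/2}(x/n)^{1/2}$. The set $\mathcal V$ has at most $2\log n$ elements, and (3.2) follows. ••
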